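# Visibility maintenance on a circle: the exact input threshold for Dubins-like vehicles that turn one way

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morbidi, Bullo and Prattichizzo gave sufficient conditions under which a Dubins-like follower keeps a circling leader inside a box of relative poses. We determine how far conditions of this kind can be relaxed. Suppose that both turning rates stay positive and that bounded lateral disturbances act on both vehicles. Then the relative position and heading can be kept bounded if and only if an explicit function of one variable, attached to the follower, nowhere exceeds the one attached to the leader. For small input ranges, away from one corner of the feasible region, the same condition is necessary and sufficient for a small convex invariant set with static feedback. In that regime its strict form yields a polytope and a Lipschitz feedback. Turning authority can replace speed authority, so a constant-speed follower can keep a variable-speed leader in view. No box of the original design permits this, whatever the controller.

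*Key words:* Visibility maintenance; Leader-follower; Controlled invariance; Input constraints; Differential games

## 1 Introduction

### 1.1 Problem description and motivation

This paper concerns two nonholonomic vehicles that nominally travel at unit speed around a circle of radius $1/\rho$, a fixed angle apart. The leader L may vary its speed by $V_L$ and its turning rate by $\Omega_L$. The follower F has corresponding bounds $V_F,\Omega_F$, and must keep the leader's relative pose inside a visibility set. Lateral disturbances of sizes $H_L,H_F$, such as wind, may push both vehicles sideways.

The circular scenario and the lateral disturbances were introduced in [1, Sects. 4.2 and 4.1] as two extensions of the *visibility maintenance problem* (VMP). The solution given there uses a box as invariant set, a linear feedback, and an uncertain linear model that absorbs the dynamics. Its conservatism was not quantified. We ask what the least capable follower is when all three choices are removed, and whether a convex visibility set still suffices for that follower.

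### 1.2 Literature review

Later work on *visibility maintenance* designs controllers for environments with obstacles [2], camera-guided platoons [3] and relay chains [4]. Tracking error bounds for a given pair of vehicles can be computed numerically by reachability analysis [5], and the disturbance scaling at which invariant sets disappear has been studied for linear systems [6]. We know of no necessary and sufficient condition for the circular VMP, with or without lateral disturbances.

In *differential games*, Cockayne [7] characterized capture between curvature-constrained vehicles that can turn both ways. The closest geometric work is that of Patsko and Fedotov [8], who showed that a Dubins car turning to one side has a reachable set with convex sections of fixed heading. The same convexity underlies our construction. We also borrow four ideas:

- Pontryagin's use of set inclusions to cancel an opponent's motion [9];
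- the decomposition of a disk into Minkowski summands [10];
- extremal aiming [11];
- the periodic correctors of Hamilton–Jacobi homogenization [12].

### 1.3 Original contributions

For vehicles with positive turning rates, we prove that bounded tracking is possible exactly when an explicit *lap condition* holds (Theorem 5). The lower bound covers every causal controller. The matching strategy works at the threshold itself and has an explicit error bound. To first order in the input ranges, the condition reads

$$
\Omega_F\ge\Omega_L,\qquad V_F+\frac{\Omega_F}{\rho}\ \ge\ V_L+\frac{\Omega_L}{\rho}+H_L+H_F. \tag{1}
$$

Next, suppose that the ranges are small and not too close to the corner where both relations in (1) are equalities. Then a small convex set and a static feedback attain the *exact* threshold (Theorem 6). Under the strict lap condition, the set can be a polytope, as [1] requires.

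Two further lower bounds locate the limits of the original design. Its boxes force $V_F>V_L$. Any polytope invariant for the linearized model needs a number of vertices at least inversely proportional to the relative margin in the second relation of (1), taken with $H_L=H_F=0$. We also treat followers that can turn both ways, except at the threshold itself, and sensors that constrain only the distance.

### 1.4 Organization

Sect. 2 introduces the lap condition, and Sect. 3 proves the two main theorems. Sect. 4 contains the further lower bounds and the extensions. Sect. 5 solves one case in closed form, and Sect. 6 lists what remains open. Two proofs are deferred to the appendices.

## 2 The lap condition

We rescale time and length so that $\rho=1$. For $k\in\{L,F\}$, fix $0\le V_k<1$, $H_k\ge0$ and an interval of turning rates $I_k=[\omega_k^-,\omega_k^+]$. Unless stated otherwise, $\omega_k^->0$. Put

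$$
\begin{aligned}
f_L(\theta)&=\cos\theta+V_L|\cos\theta|+H_L|\sin\theta|,\\
f_F(\theta)&=\cos\theta+V_F|\cos\theta|-H_F|\sin\theta|.
\end{aligned}
$$

These are the best velocities along a fixed axis at heading $\theta$, when the lateral disturbances help the leader and hinder the follower. Their means are $\bar f_L=\frac2\pi(V_L+H_L)$ and $\bar f_F=\frac2\pi(V_F-H_F)$.

**Definition 1 (Lap condition).** For $E\in\mathbb R$, let

$$
g_k(E,\theta)=\min_{\omega\in I_k}\frac{E-f_k(\theta)}{\omega},\qquad
P_k(E)=\frac1{2\pi}\int_0^{2\pi}g_k(E,\theta)\,d\theta .
$$

The *lap condition* is

$$
P_F(E)\le P_L(E)\quad\text{for all }E\in\mathbb R. \tag{2}
$$

It is *strict* if the inequality is strict for every $E$.

By definition,

$$
f_k(\theta)+\omega\, g_k(E,\theta)\le E\qquad(\omega\in I_k), \tag{3}
$$

with equality at $\omega_k^+$ if $E\ge f_k(\theta)$, and at $\omega_k^-$ if $E\le f_k(\theta)$.

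The function $P_k$ is continuous, with slopes between $1/\omega_k^+$ and $1/\omega_k^-$. It equals $(E-\bar f_k)/\omega_k^+$ for $E\ge\max f_k$, and $(E-\bar f_k)/\omega_k^-$ for $E\le\min f_k$. Letting $E\to\pm\infty$ shows that (2) implies $I_L\subset I_F$.

The setting of [1] is the *symmetric case* $I_k=[1-\Omega_k,1+\Omega_k]$. There,

$$
g_k=\frac{x-\Omega_k|x|}{1-\Omega_k^2},\qquad x=E-f_k(\theta). \tag{4}
$$

In this case, let $\varepsilon$ be the largest of the six numbers $V_k,\Omega_k,H_k$, and set

$$
X=V_F-V_L-H_L-H_F,\qquad Y=\Omega_F-\Omega_L,\qquad \sigma=|X|+|Y|.
$$

If $\sigma>0$, put $\ell=\varepsilon^2/\sigma$. Since $\sigma\le4\varepsilon$, we have $\varepsilon\le4\ell$. The letter $C$ denotes absolute constants that may change from line to line.

We will use the even convex function $G(E)=\frac1{2\pi}\int_0^{2\pi}|E-\cos\theta|\,d\theta$. For $|E|\le1$,

$$
G(E)=\tfrac2\pi\big(\sqrt{1-E^2}+E\arcsin E\big). \tag{5}
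$$

**Lemma 2 (First-order form).** *In the symmetric case with $\varepsilon\le1/2$,*

$$
\big|P_L(E)-P_F(E)-\tfrac2\pi X-YG(E)\big|\le C\varepsilon^2\qquad(|E|\le10). \tag{6}
$$

*The lap condition implies $Y\ge0$ and $X+Y\ge-C\varepsilon^2$. It holds strictly if $Y\ge0$ and $X+Y>C\varepsilon^2$.*

*Proof:* By (4), $P_k(E)=E-\bar f_k-\Omega_kG(E)+O(\varepsilon^2)$ for $|E|\le10$, which gives (6). Necessity follows from $I_L\subset I_F$ and from (6) at $E=0$.

For sufficiency on $|E|\le2$, use $G\ge G(0)=2/\pi$. On each half-line of $|E|\ge2$, the difference $P_L-P_F$ is affine, and it is nondecreasing in $|E|$ because $Y\ge0$. ∎

The next lemma, proved in Appendix A, supplies the functions from which convex sets will be built. The $C^{1,1}$ norm bounds a function, its gradient and the Lipschitz constant of its gradient.

**Lemma 3 (Regular correctors).** *There is an absolute $\ell_0>0$ with the following property. In the symmetric case, suppose that (2) holds, $\sigma>0$ and $\ell\le\ell_0$. Then there are continuous functions $q_L,q_F$ on $[-6,6]\times\mathbb R$, $2\pi$-periodic in the second variable, such that:*

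*(a) $q_L\le g_L$ and $q_F\ge g_F$, with $q_L<g_L$ if (2) is strict;*

*(b) $q_L(E,\cdot)$ and $q_F(E,\cdot)$ have the same mean for each $E$;*

*(c) the functions $B_k(E,\theta)=\int_0^\theta\big(q_k(E,t)-E+\cos t\big)dt$ have $C^{1,1}$ norm at most $C\ell$ on $[-6,6]\times[-4\pi,4\pi]$.*

## 3 The visibility maintenance problem on a circle

### 3.1 Modeling

Identify the plane with $\mathbb C$. The vehicles obey

$$
\dot z_k=(1+v_k+ih_k)e^{i\theta_k},\qquad \dot\theta_k=\omega_k,
$$

with measurable inputs $|v_k|\le V_k$, $|h_k|\le H_k$ and $\omega_k\in I_k$. The control is $(v_F,\omega_F)$ and the disturbance is $(v_L,\omega_L,h_L,h_F)$.

The relative pose is $s=(p,\beta)\in\mathbb C\times\mathbb R$, where $p=e^{-i\theta_F}(z_L-z_F)$ and $\beta=\theta_L-\theta_F$. We do not reduce $\beta$ modulo $2\pi$. Then

$$
\begin{aligned}
\dot p&=-i\omega_Fp+(1+v_L+ih_L)e^{i\beta}-(1+v_F+ih_F),\\
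\dot\beta&=\omega_L-\omega_F .
\end{aligned}\tag{7}
$$

This is the model of [1, Sect. 4.1]. The nominal pose of [1, Sect. 4.2] is $s^\circ=(p^\circ,\gamma)$, with $0<\gamma<\pi/2$ and $p^\circ=\sin\gamma+i(1-\cos\gamma)$.

We also use the nominal turning centers $c_k=z_k+ie^{i\theta_k}$ and the coordinates $\xi=(w,\phi)$, where

$$
w=e^{-i\theta_F}(c_L-c_F)=p-p^\circ+i(e^{i\beta}-e^{i\gamma}),\qquad \phi=\beta-\gamma. \tag{8}
$$

Differentiation gives $\dot c_k=(1+v_k-\omega_k+ih_k)e^{i\theta_k}$ and

$$
\dot w=-i\omega_Fw+(1+v_L-\omega_L+ih_L)e^{i\beta}-(1+v_F-\omega_F+ih_F). \tag{9}
$$

### 3.2 Problem statement

A *controller* is a state feedback or, more generally, a causal strategy: the control on $[0,t]$ depends only on the initial state and the disturbance on $[0,t]$.

Relay feedbacks use the set-valued sign, with $\operatorname{Sgn}0=[-1,1]$, and our requirements then apply to every solution. Solutions exist because a differential inclusion has local solutions whenever its right-hand side is locally bounded, measurable in time, upper semicontinuous in the state, and has nonempty compact convex values [13].

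**Problem 4 (VMP on a circle).** Find a compact convex set $\mathcal S$, with $s^\circ$ in its interior, and a controller under which $\mathcal S$ is *invariant*: $s(0)\in\mathcal S$ implies $s(t)\in\mathcal S$ for all $t\ge0$ and all disturbances.

In [1], $\mathcal S$ is a polytope. Every solution of Problem 4 keeps $s$ bounded, so we study boundedness first.

### 3.3 Solution method

**Theorem 5 (Main result).** *Let $\omega_L^-,\omega_F^->0$.*

*(i) If the lap condition fails, then for every controller and every initial state, some disturbance produces a trajectory along which $|s(t)|$ grows at least linearly.*

*(ii) If the lap condition holds, a causal strategy guarantees, for all disturbances and all $t\ge0$,*

$$
|w(t)|\le|w(0)|+\frac{2\pi\nu}{\omega_L^-}+\frac{4H_F}{\omega_F^-},\qquad
|\beta(t)-\beta(0)|\le\frac{2\pi(\omega_F^+-\omega_F^-)}{\omega_L^-},
$$

*where $\nu=\max_k\big(V_k+H_k+\max_{\omega\in I_k}|\omega-1|\big)$.*

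*Proof of (i):* Choose $E$ with $P_F(E)>P_L(E)$. Define $A_k(\theta)=\int_0^\theta g_k(E,t)\,dt$ and

$$
J=\operatorname{Re}(z_L-z_F)+A_L(\theta_L)-A_F(\theta_F). \tag{10}
$$

Take $v_L=V_L\operatorname{sgn}\cos\theta_L$ and $h_L=-H_L\operatorname{sgn}\sin\theta_L$, and let $\omega_L$ give equality in (3). This defines a motion, since $\theta_L$ is obtained by inverting $t=\int d\theta/\omega_L(\theta)$. Along it,

$$
\tfrac d{dt}\big(\operatorname{Re}z_L+A_L(\theta_L)\big)=E.
$$

Fix $\tau>0$. On $[j\tau,(j+1)\tau)$, take $h_F=H_F\operatorname{sgn}\sin\theta_F(j\tau)$. This can be done one interval at a time against any controller. The heading $\theta_F$ changes by at most $\omega_F^+\tau$ on each interval, so $h_F\sin\theta_F\ge H_F(|\sin\theta_F|-2\omega_F^+\tau)$. By (3),

$$
\tfrac d{dt}\big(\operatorname{Re}z_F+A_F(\theta_F)\big)\le E+2H_F\omega_F^+\tau .
$$

Hence $\dot J\ge-2H_F\omega_F^+\tau$. Since $A_k(\theta)-P_k(E)\theta$ is periodic,

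$$
|p|+|P_F(E)|\,|\beta|\ \ge\ \Big(\big(P_F(E)-P_L(E)\big)\omega_L^--2H_F\omega_F^+\tau\Big)t-O(1).
$$

The coefficient of $t$ is positive for small $\tau$.

*Proof of (ii):* A *lap* is a time interval over which a vehicle's heading increases by $2\pi$. The follower will reproduce, after a fixed delay, the duration and displacement of each lap of the leader. Its path within the lap may be quite different.

*Step 1: a convex set of laps.* Put $\varrho=4H_F/\omega_F^-$. Consider the measurable $2\pi$-periodic real functions $\mu_0,\mu_1,\mu_2$ satisfying

$$
\frac1{\omega_F^+}\le\mu_0\le\frac1{\omega_F^-},\qquad
|\mu_1-\mu_0|\le V_F\mu_0,\qquad
|\mu_2|\le H_F\Big(\frac1{\omega_F^-}-\mu_0\Big). \tag{11}
$$

Let $\mathcal Z\subset\mathbb C\times\mathbb R$ be the set of pairs

$$
\Big(\int_0^{2\pi}(\mu_1+i\mu_2)e^{i\theta}d\theta,\ \int_0^{2\pi}\mu_0\,d\theta\Big).
$$

The triples (11) form a convex, weakly compact subset of $L^2$, so $\mathcal Z$ is convex and compact.

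To find its support function in the direction $(e^{i\alpha},-E)$, we maximize pointwise. Maximizing over $\mu_1$ and $\mu_2$ leaves the integrand

$$
\mu_0\big(f_F(\theta-\alpha)-E\big)+\frac{H_F}{\omega_F^-}|\sin(\theta-\alpha)|.
$$

Maximizing over $\mu_0$ and integrating gives $-2\pi P_F(E)+\varrho$.

Now let a lap of the leader have displacement $D$ and duration $T$, and let $x\in\mathbb C$ satisfy $|x|\le\varrho$. Using the heading as integration variable,

$$
\operatorname{Re}\big(e^{-i\alpha}(D+x)\big)-ET
\le\int\frac{f_L(\theta-\alpha)-E}{\omega_L}\,d\theta+\varrho
\le-2\pi P_L(E)+\varrho .
$$

By (2), this is at most the support function of $\mathcal Z$. Positive multiples of the vectors $(e^{i\alpha},-E)$ are dense in $\mathbb C\times\mathbb R$. Therefore $(D+x,T)\in\mathcal Z$.

*Step 2: executing a lap.* Choose a triple representing $(D+x,T)$, and apply

$$
\omega_F=1/\mu_0(\theta_F),\qquad 1+v_F=\mu_1(\theta_F)/\mu_0(\theta_F).
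$$

These inputs are admissible. From any initial heading, the lap lasts exactly $T$ and has displacement

$$
D+x+i\int(h_F\mu_0-\mu_2)e^{i\theta}d\theta .
$$

By (11), $|h_F\mu_0-\mu_2|\le H_F/\omega_F^-$. For a real function $y$ we have $\big|\int_0^{2\pi}ye^{i\theta}d\theta\big|\le4\sup|y|$. Thus the displacement is within $\varrho$ of $D+x$.

*Step 3: the schedule.* Let $t_j$ be the time at which $\theta_L=\theta_L(0)+2\pi j$. Put $T_*=2\pi/\omega_L^-$, so that $t_{j+1}-t_j\le T_*$. Define the accumulated error

$$
x_j=\big(z_L(t_j)-z_L(0)\big)-\big(z_F(t_j+T_*)-z_F(0)\big).
$$

On $[0,T_*]$, the follower makes one lap with $v_F=0$ and $\omega_F=\omega_L^-\in I_F$. This gives $|x_0|\le4H_F/\omega_L^-\le\varrho$.

At time $t_j+T_*$, the leader's lap $[t_j,t_{j+1}]$ is complete. The follower applies Step 2 to that lap with $x=x_j$, and finishes at time $t_{j+1}+T_*$. By induction,

$$
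|x_j|\le\varrho,\qquad \theta_F(t_j+T_*)=\theta_F(0)+2\pi(j+1).
$$

Let $t\in[t_j,t_{j+1}]$. The intervals $[t_j,t]$ and $[t,t_j+T_*]$ have total length $T_*$. We have $|\dot c_k|\le\nu$ and

$$
c_L(t_j)-c_F(t_j+T_*)=c_L(0)-c_F(0)+x_j,
$$

which gives the bound on $|w|=|c_L-c_F|$. Finally,

$$
\beta(t)-\beta(0)=\int_{t_j}^t\omega_L+\int_t^{t_j+T_*}\omega_F-\omega_L^-T_* .
$$

All three rates belong to $I_F$, and the bound on $\beta$ follows. ∎

This strategy uses memory and positions in a fixed frame, and it does not provide a convex invariant set. The next theorem removes these drawbacks for small input ranges, with no loss in the threshold.

**Theorem 6 (Solvability of the VMP).** *There is an absolute constant $K$ with the following property. In the symmetric case, suppose that $\sigma>0$ and*

$$
K\,\frac{\varepsilon^2}{\sigma}\le r\le\frac1{40}. \tag{12}
$$

*(i) Problem 4 is solvable if and only if the lap condition holds. In that case the controller can be a static relay feedback, and $\mathcal S$ can be chosen between the balls of radii $r/3$ and $3r$ centered at $s^\circ$.*

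*(ii) If the lap condition is strict, $\mathcal S$ can be a polytope between the same balls, with a Lipschitz static feedback.*

*Proof:* Necessity follows from Theorem 5(i). For sufficiency, take $K$ large enough that (12) implies $\ell\le\ell_0$ and $\varepsilon\le1/40$. Let $q_k,B_k$ be given by Lemma 3.

*Step 1: a perturbed quadratic function.* For $m=(n,\lambda)\in\mathbb C\times\mathbb R$ with $n\ne0$ and $|\lambda|\le6|n|$, write $n=|n|e^{i\alpha}$ and $E=\lambda/|n|$. Define

$$
\chi_0(m,\phi)=|n|\big(B_L(E,\gamma+\phi-\alpha)-B_F(E,-\alpha)\big).
$$

By Lemma 3(b), this does not depend on the choice of $\alpha$ modulo $2\pi$.

Fix a smooth cutoff $\Gamma(m,\phi)$ that equals one on $\{\frac12\le|m|\le2,\ |\lambda|\le4|n|,\ |\phi|\le1\}$ and is supported in $\{\frac14<|m|<3,\ |\lambda|<5|n|,\ |\phi|<2\}$. Set

$$
\chi(m,\phi)=\Gamma(m/r,\phi/r)\,\chi_0(m,\phi),
$$

extended by zero. Since $\chi_0$ is positively homogeneous of degree one in $m$, Lemma 3(c) shows that $(m,\phi)\mapsto\chi(rm,r\phi)$ has $C^{1,1}$ norm at most $C\ell r$. For large $K$, therefore,

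$$
|\chi|\le\kappa r^2,\qquad|\nabla\chi|\le\kappa r,\qquad \operatorname{Lip}(\nabla\chi)\le\kappa,\qquad\kappa=\tfrac1{100}.
$$

For $\xi=(w,\phi)$, let

$$
\Phi(m,\xi)=\langle m,\xi\rangle+\chi(m,\phi)-\tfrac12|m|^2,\qquad \Psi(\xi)=\max_m\Phi(m,\xi).
$$

The function $\Phi$ is strongly concave in $m$. Its maximizer $m(\xi)$ solves $m=\xi+\nabla_m\chi(m,\phi)$. Hence $|m(\xi)-\xi|\le\kappa r$, and $m(\cdot)$ is Lipschitz with constant $(1+\kappa)/(1-\kappa)\le2$.

As the maximizer is unique and continuous, $\Psi$ is $C^1$, with gradient $\nabla_\xi\Phi(m(\xi),\xi)=\xi+\nabla_m\chi+(0,\partial_\phi\chi)$. Consequently,

$$
\big|\Psi-\tfrac12|\xi|^2\big|\le\kappa r^2,\qquad
|\nabla\Psi-\xi|\le2\kappa r,\qquad
\operatorname{Lip}(\nabla\Psi-\xi)\le6\kappa. \tag{13}
$$

*Step 2: convexity in the original coordinates.* Put $W(s)=\Psi(\xi(s))$. By (8),

$$
\tfrac12|s-s^\circ|\le|\xi|\le2|s-s^\circ|.
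$$

Along a unit-speed segment in $s$, (8) also gives $|\xi'|\ge\frac12$ and $|\xi''|\le1$. On the ball $|s-s^\circ|\le3r$ we have $|\nabla\Psi|\le7r$. Along segments in that ball, $W'$ is therefore Lipschitz and, almost everywhere,

$$
W''\ge\frac{1-6\kappa}4-7r>\frac1{20}. \tag{14}
$$

By (13), the set $\mathcal C=\{W\le r^2/2\}$ contains the ball of radius $r/3$. It lies in $\{|\xi|\le1.01r\}$, and hence in the ball of radius $3r$. By (14), it is convex. We take

$$
\mathcal S=\mathcal C\cap\{|\phi|\le0.9r\}.
$$

*Step 3: the curved boundary.* By (13), the points of $\mathcal S$ with $W=r^2/2$ are interior to

$$
\mathcal N=\{0.98r\le|\xi|\le1.02r,\ |\phi|\le0.92r\}.
$$

On $\mathcal N$ we have $|w|\ge0.33r$, so the maximizer satisfies $|n|\ge0.32r$ and $|\lambda|\le0.93r$. Thus $\chi=\chi_0$ near $(m(\xi),\phi)$, and there

$$
\Phi=|n|\Big(\operatorname{Re}(e^{-i\alpha}w)+E\phi+B_L(E,\vartheta_L)-B_F(E,\vartheta_F)\Big)-\tfrac12|m|^2,
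$$

where $\vartheta_L=\beta-\alpha$ and $\vartheta_F=-\alpha$.

Since $\nabla_m\Phi=0$ at the maximizer, we may assign any velocity to $m$ when computing $\dot W$. Keep $|n|$ and $\lambda$ fixed and take $\dot\alpha=-\omega_F$, so that $\dot\vartheta_k=\omega_k$. Equation (9) then gives

$$
\begin{aligned}
\dot W&=|n|(\Lambda_L-\Lambda_F),\\
\Lambda_k&=(1+v_k)\cos\vartheta_k-h_k\sin\vartheta_k+\omega_kq_k(E,\vartheta_k).
\end{aligned}\tag{15}
$$

Write $v_F=V_Fu_1$ and $\omega_F=1+\Omega_Fu_2$, with $|u_j|\le1$. Using $(n,\lambda)=m(\xi(s))$, define two globally Lipschitz functions of $s$:

$$
y_1=\operatorname{Re}n,\qquad y_2=\lambda-\operatorname{Re}n-V_F|\operatorname{Re}n|+H_F|\operatorname{Im}n|.
$$

On $\mathcal N$, they equal $|n|\cos\vartheta_F$ and $|n|(E-f_F(\vartheta_F))$.

By (3), $\Lambda_L\le E-\omega_L(g_L-q_L)$. For the follower, $q_F\ge g_F$, and the equality case of (3) reads $f_F+g_F+\Omega_F|g_F|=E$. Hence

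$$
\Lambda_F\ge E-V_F\big(|\cos\vartheta_F|-u_1\cos\vartheta_F\big)-\Omega_F\big(|g_F|-u_2g_F\big).
$$

Here $|n|g_F=y_2/(1\pm\Omega_F)$, and both $V_F$ and $\Omega_F/(1-\Omega_F)$ are at most one. On $\mathcal N$, for every disturbance, we obtain

$$
\dot W\le-|n|\,\omega_L\,(g_L-q_L)(E,\vartheta_L)+\sum_{j=1}^2\big(|y_j|-u_jy_j\big). \tag{16}
$$

The relay $u_j\in\operatorname{Sgn}y_j$ therefore gives $\dot W\le0$ on $\mathcal N$.

*Step 4: the flat faces.* Suppose that $|\xi|\le1.02r$ and $\phi\ge0.85r$. Then $|n|\le0.58r$ and $\lambda\ge0.84r$, so

$$
y_2\ge\lambda-(1+2\varepsilon)|n|>0.2r.
$$

The same relay gives $\omega_F=1+\Omega_F\ge\omega_L$, so $\dot\phi\le0$. Likewise, $\phi\le-0.85r$ gives $y_2<-0.2r$ and $\dot\phi\ge0$.

Near any point of $\mathcal S$, every constraint function active at that point is thus nonincreasing along all solutions. The inactive constraints remain satisfied for a short time. No solution can leave $\mathcal S$, and (i) is proved.

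*Step 5: a polytope.* If (2) is strict, then $q_L<g_L$. By compactness, the first term on the right of (16) is at most $-2c$ on $\mathcal N$, for some $c>0$. Take

$$
u_j=\operatorname{sat}(y_j/\eta),\qquad 0<\eta<\min(c,0.2r),
$$

where sat is the projection onto $[-1,1]$. This feedback is Lipschitz. Each summand in (16) is at most $\eta/4$, so $\dot W\le-c$ on $\mathcal N$. Step 4 is unchanged.

Choose finitely many points $s_j\in\partial\mathcal C$, and let $\mathcal P$ be the intersection of the half-spaces $\langle\nabla W(s_j),s-s_j\rangle\le0$. As the points become dense, $\mathcal P$ becomes a polytope converging to $\mathcal C$ in Hausdorff distance. In particular, it eventually lies in $\{|\xi|<1.02r\}$.

If $s\in\mathcal P$ lies on the $j$-th plane, (14) gives

$$
W(s)\ge r^2/2+|s-s_j|^2/40.
$$

Since $\max_{\mathcal P}W\to r^2/2$, the distance $|s-s_j|$ tends to zero uniformly. If also $|\phi|\le0.9r$, then $s\in\mathcal N$. The velocity $\dot s$ is bounded there and $\nabla W$ is uniformly continuous. For sufficiently dense points, it follows that $\langle\nabla W(s_j),\dot s\rangle\le-c/2$ at all such $s$, for every disturbance. By continuity, this derivative is also negative nearby.

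The last paragraph of Step 4 now shows that $\mathcal P\cap\{|\phi|\le0.9r\}$ is invariant. ∎

If $3r<\sin\gamma$, these sets keep the leader strictly ahead of the follower, which rules out collisions. Lemma 2 and the two theorems give the precise meaning of (1).

**Corollary 7 (Small input ranges).** *In the symmetric case, fix the six bounds and multiply them all by a sufficiently small $t>0$. If $Y\ge0$ and $X+Y>0$, Problem 4 is solved by a polytope of diameter $O(t)$ and a Lipschitz feedback. If $Y<0$ or $X+Y<0$, no controller keeps $s$ bounded.*

*Proof:* The quantities $X,Y,\ell$ are proportional to $t$, whereas $\varepsilon^2$ is proportional to $t^2$. Apply Lemma 2, followed by Theorem 6(ii) with $r=K\ell$ in the first case and Theorem 5(i) in the second. ∎

## 4 Extensions and applications

### 4.1 Limits of boxes and of vertex tests

The design in [1, Sect. 4.2] uses the box

$$
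|\operatorname{Re}(p-p^\circ)|\le a,\qquad|\operatorname{Im}(p-p^\circ)|\le a,\qquad|\phi|\le b, \tag{17}
$$

with $a,b>0$. With this set, no amount of turning authority can replace speed authority.

**Proposition 8 (Boxes).** *If some controller makes (17) invariant, then, whatever the bounded intervals $I_L$ and $I_F$,*

$$
V_F\ge V_L+(1+V_L)\,\frac{a(\sin\gamma+\cos\gamma-1)}{\sin\gamma+a}>V_L .
$$

*Proof:* Start at $p=p^\circ+a(1+i)$ and $\beta=\gamma$, where $|p|$ is maximal over the box. Take $v_L=V_L$ and $h_L=h_F=0$. While $\operatorname{Re}p>0$, (7) gives

$$
\tfrac d{dt}\tfrac12|p|^2\ge(1+V_L)\operatorname{Re}(\bar pe^{i\beta})-(1+V_F)\operatorname{Re}p .
$$

The right-hand side is continuous in time, so invariance requires it to be nonpositive initially. At that instant,

$$
\operatorname{Re}(\bar pe^{i\beta})=\sin\gamma+a(\sin\gamma+\cos\gamma),\qquad \operatorname{Re}p=\sin\gamma+a.
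$$

Rearranging proves the claim. ∎

One could instead apply the vertex test of [1] to a richer polytope. The absorbing model contains the linearization at $s^\circ$, so any polytope passing that test is invariant for the linearization. The following bound, proved in Appendix B, then applies.

**Proposition 9 (Number of vertices).** *In the symmetric case, let $H_L=H_F=0$, put $U_k=V_k+\Omega_k$, and assume $U_L>0$. Suppose that a polytope with nonempty interior and $N$ vertices is invariant for the linearization of (7) at $s^\circ$, under a continuous admissible feedback. Then $U_F>U_L$ and*

$$
N\ge\frac{2\,U_L^2\sin^2\gamma}{5\,U_F\,(U_F-U_L)} .
$$

### 4.2 Followers that can turn both ways

The circular simulation in [1] has $\Omega_F>\rho$. In that case a single inequality takes the place of (2).

**Corollary 10.** *In the symmetric case, let $\Omega_L<1\le\Omega_F$ and $M=1+V_F$. If some controller keeps $s$ bounded, then*

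$$
\frac{M-\bar f_F}{1+\Omega_F}\le P_L(M). \tag{18}
$$

*If (18) is strict, such a controller exists.*

*Proof:* We have $M=\max f_F$. The nonnegative function $(M-f_F)/(1+\Omega_F)$ therefore satisfies (3), with $E=M$, for every $\omega\le1+\Omega_F$. Using it in place of $g_F$ in the proof of Theorem 5(i) gives necessity.

If (18) is strict, choose $E_0<M$ with $(E_0-\bar f_F)/(1+\Omega_F)\le P_L(E_0)$. Restrict the follower to $[\eta,1+\Omega_F]$ with $\eta>0$, and let $P_F$ refer to this interval. For $E\ge E_0$, the slope of $P_L$ is at least $1/(1+\Omega_F)$, so

$$
P_F(E)\le\frac{E-\bar f_F}{1+\Omega_F}\le P_L(E).
$$

For $E\le E_0$, the slope of $P_F$ is at least $\operatorname{meas}\{\theta\in[0,2\pi]:f_F(\theta)>E_0\}/(2\pi\eta)$. For small $\eta$, this exceeds every slope of $P_L$. Thus (2) holds, and Theorem 5(ii) applies. ∎

### 4.3 Sensors that constrain only the distance

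A bound on the relative heading forces $\Omega_F\ge\Omega_L$. The possibility $\Omega_F<\Omega_L$, raised at the end of [1, Sect. 4.2], therefore cannot occur in that setting. It can occur if the heading is left free. Let $E_k$ be the unique zero of $P_k$.

**Theorem 11.** *Let $\omega_L^-,\omega_F^->0$. Some controller keeps $|p|$ bounded against all disturbances if and only if $E_F\ge E_L$.*

*Proof:* The functions $A_k(\theta)=\int_0^\theta g_k(E_k,t)\,dt$ are periodic and have Lipschitz derivatives. With these functions in (10), the proof of Theorem 5(i) yields $\dot J\ge E_L-E_F-2H_F\omega_F^+\tau$. Since $J\le|p|+O(1)$, this proves necessity.

For sufficiency, define

$$
W(p,\beta)=\max_\alpha\Big(\operatorname{Re}(e^{-i\alpha}p)+A_L(\beta-\alpha)-A_F(-\alpha)\Big).
$$

Let $b_0>0$ bound both $|A_L(\beta-\alpha)-A_F(-\alpha)|$ and the Lipschitz constant of the $\alpha$-derivative of this difference. Then $\big|W-|p|\big|\le b_0$.

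If $|p|>4b_0$, every maximizer lies in the arc $\cos(\alpha-\arg p)>1/2$, on which the objective is strictly concave. The maximizer is thus unique and continuous, and $W$ is $C^1$ in this region.

There, choose $v_F\in V_F\operatorname{Sgn}\cos\alpha$, and choose $\omega_F\in I_F$ to maximize $\omega_F\,g_F(E_F,-\alpha)$. Allow any input when $|p|\le4b_0$. Differentiating as for (15), now with (7), gives $\dot W=\Lambda_L-\Lambda_F$, with $g_k(E_k,\cdot)$ in place of $q_k(E,\cdot)$. By (3), $\dot W\le E_L-E_F\le0$ whenever $|p|>4b_0$. Hence $W(t)\le\max(W(0),5b_0)$. ∎

For example, a follower with $\Omega_F=H_F=0$ and $V_F>0$ has $E_F=2V_F/\pi$. It stays within bounded distance of any leader whose three bounds are small enough, even if $\Omega_L>0$.

## 5 An explicit example

Consider a leader that varies its speed at a fixed turning rate, and a follower that can only steer.

**Corollary 12 (Constant-speed follower).** *Let $V_F=H_F=\Omega_L=0$ and $0<\Omega_F<1$. The relative pose can be kept bounded if and only if*

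$$
V_L+H_L\le\frac{\Omega_F\cos(\pi\Omega_F/2)}{1-\Omega_F^2}. \tag{19}
$$

*If $\varepsilon\le1/(40K)$, then (19) yields a convex invariant set within $3K\varepsilon$ of $s^\circ$. If moreover (19) is strict, the set can be a polytope and the feedback Lipschitz.*

*Proof:* By (4),

$$
P_L(E)-P_F(E)=\frac{\Omega_F\big(G(E)-\Omega_FE\big)}{1-\Omega_F^2}-\frac2\pi(V_L+H_L).
$$

By (5), the convex function $G(E)-\Omega_FE$ has its minimum at $E=\sin(\pi\Omega_F/2)$, where it equals $\frac2\pi\cos(\pi\Omega_F/2)$. Thus (19) is the lap condition, and Theorem 5 applies. Also $\sigma\ge\varepsilon$, so Theorem 6 applies with $r=K\varepsilon$ when $\varepsilon\le1/(40K)$. ∎

Take $\rho=0.3$ rad/s and $V_L=0.06$ m/s, as in the circular simulation of [1], but with a fixed leader turning rate and no lateral disturbances. By (19), the least turning range that allows a constant-speed follower to keep the relative pose bounded lies between $0.0180$ and $0.0181$ rad/s. By Proposition 8, no turning range allows it to keep a box (17) invariant.

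## 6 Conclusions and future work

For vehicles with positive turning rates, the lap condition is the limit of any improvement to the solvability conditions for the circular VMP. When it fails, no controller keeps the relative pose bounded. When it holds, copying laps does. In the range (12), convex sets with static feedback attain this limit, and polytopes suffice whenever the condition is strict.

Three questions remain. We have not computed $K$, and we do not know whether convex sets attain the threshold outside (12). Equality in (18) is unresolved. Finally, we have not determined the smallest visibility set for given input bounds.

## Appendix A: Proof of Lemma 3

Take $\ell_0$ small enough that $\varepsilon\le1/40$.

*Slack away from $E=0$.* By Lemma 2, $Y\ge0$ and $X+Y\ge|X+Y|-C\varepsilon^2$. Also, $\sigma\le|X+Y|+2Y$. For $|E|\ge\frac12$, (5) gives $G(E)\ge G(\frac12)>\frac2\pi\cdot\frac98$. By (6), for $\frac12\le|E|\le6$ and small $\ell_0$,

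$$
P_L(E)-P_F(E)\ge\frac2\pi\Big(|X+Y|+\frac Y8\Big)-C\varepsilon^2
\ge\Big(\frac1{8\pi}-C\ell\Big)\sigma\ge\frac\sigma{30}. \tag{20}
$$

*Regularity near $E=0$.* Put $R_k=g_k-E+\cos\theta$. By (4),

$$
R_k=\cos\theta-f_k+\frac{\Omega_k^2(E-f_k)-\Omega_k|E-f_k|}{1-\Omega_k^2}.
$$

On $|E|\le10$, the size and Lipschitz constant of $R_k$ are at most $C\varepsilon$. Let $Q_k(E,\theta)=\int_0^\theta R_k(E,t)\,dt$, with $|\theta|\le4\pi$.

The set where $|f_k|\le3/4$ lies in the two arcs $|\cos\theta|\le4/5$. On each arc, $f_k$ is monotone with $|f_k'|\ge1/2$ almost everywhere. For $-3/4\le E\le E'\le3/4$, the set $\{E\le f_k\le E'\}$ therefore has measure at most $4(E'-E)$ per period. Hence, on $|E|\le3/4$, the derivative

$$
\partial_EQ_k=\int_0^\theta\frac{\Omega_k^2-\Omega_k\operatorname{sgn}(E-f_k(t))}{1-\Omega_k^2}\,dt
$$

exists and is $C\varepsilon$-Lipschitz in both variables. So is $\partial_\theta Q_k=R_k$. Thus $Q_k$ has $C^{1,1}$ norm at most $C\varepsilon$ there.

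*Smoothing elsewhere.* Let $\tilde R_k$ and $\tilde Q_k$ be the averages of $R_k$ and $Q_k$ over $[E-\eta,E+\eta]$ in the first variable. Take $\eta=c_1\sigma/\varepsilon$, with an absolute $c_1>0$ small enough that $\eta\le1$ and $|\tilde R_k-R_k|\le\sigma/240$ for $|E|\le6$. The identities

$$
\partial_\theta\tilde Q_k=\tilde R_k,\qquad
\partial_E\tilde Q_k=\frac{Q_k(E+\eta,\theta)-Q_k(E-\eta,\theta)}{2\eta}
$$

show that $\tilde Q_k$ has $C^{1,1}$ norm at most $C\varepsilon/\eta\le C\ell$.

Fix a smooth function $\zeta(E)\in[0,1]$ that vanishes on $|E|\le1/2$ and equals one on $|E|\ge2/3$. Define

$$
\begin{aligned}
q_L^0&=g_L+\zeta\,(\tilde R_L-R_L-\sigma/240)\ \le\ g_L,\\
q_F&=g_F+\zeta\,(\tilde R_F-R_F+\sigma/240)\ \ge\ g_F .
\end{aligned}
$$

The mean $d(E)$ of $q_L^0-q_F$ is at least $P_L(E)-P_F(E)-\zeta(E)\sigma/60$. By (2) and (20), $d\ge0$, and $d>0$ if (2) is strict. Setting $q_L=q_L^0-d$ gives (a) and (b).

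The primitives in (c) associated with $q_L^0$ and $q_F$ are

$$
(1-\zeta)Q_k+\zeta\tilde Q_k\mp\zeta\sigma\theta/240,
$$

with the upper sign for L. Their $C^{1,1}$ norms are at most $C\ell$, because $\sigma\le4\varepsilon\le16\ell$. Their difference at $\theta=2\pi$ is $2\pi d(E)$, so $d$ obeys a bound of the same form. This proves (c). ∎

## Appendix B: Proof of Proposition 9

In the linear coordinate $w=p-p^\circ-e^{i\gamma}\phi$, the linearized dynamics are

$$
\dot w=-iw+d_Le^{i\gamma}-d_F,\qquad d_k=v_k-(\omega_k-1)\in[-U_k,U_k].
$$

The polytope projects onto a polygon in the $w$-plane with at most $N$ edges. Let $l_j$ be their lengths, $l=\sum l_j$ the perimeter, and $\psi(\alpha)=\max\operatorname{Re}(e^{-i\alpha}w)$ the support function.

If $\alpha$ is not an edge normal, then $\psi'(\alpha)=\operatorname{Re}(-ie^{-i\alpha}w_\alpha)$, where $w_\alpha$ is the supporting vertex. Invariance at a state projecting to $w_\alpha$ requires

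$$
y(\alpha):=U_F|\cos\alpha|-U_L|\cos(\alpha-\gamma)|-\psi'(\alpha)\ge0. \tag{21}
$$

Moreover, $\int_0^{2\pi}y\,d\alpha=4(U_F-U_L)$.

The polygon has diameter at most $l/2$. For any of its points $w$, (21) gives $\operatorname{Re}(-ie^{-i\alpha}w)\le U_F+l/2$ for almost every $\alpha$. Hence $|w|\le U_F+l/2$. The diameter bound also gives $\psi'(\alpha)+\psi'(\alpha+\pi)\ge-l/2$. Adding (21) at these two angles and letting $\alpha\to\pi/2$ yields $l\ge4U_L\sin\gamma$.

Between edge normals, $\psi''=-\psi$, so $y'\le2U_F+U_L+l/2$. At the $j$-th normal, $y$ drops by $l_j$. Since $y\ge0$, its square drops by at least $l_j^2$. Over one period, the smooth variation of $y^2$ balances these drops. Therefore

$$
\frac{l^2}N\le\sum_jl_j^2\le2\int_0^{2\pi}yy'\,d\alpha\le8(U_F-U_L)\Big(2U_F+U_L+\frac l2\Big).
$$

In particular, $U_F>U_L$. The ratio $l^2/(2U_F+U_L+l/2)$ increases with $l$. Substituting $l=4U_L\sin\gamma$ and bounding the denominator by $5U_F$ proves the claim. ∎

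## References

[1] F. Morbidi, F. Bullo and D. Prattichizzo. Visibility maintenance via controlled invariance for leader-follower Dubins-like vehicles. arXiv:1011.6127, 2010.

[2] D. Panagou and V. Kumar. Cooperative visibility maintenance for leader–follower formations in obstacle environments. *IEEE Trans. Robotics*, 30(4), 2014.

[3] C. K. Verginis, C. P. Bechlioulis, D. V. Dimarogonas and K. J. Kyriakopoulos. Decentralized 2-D control of vehicular platoons under limited visual feedback. arXiv:1702.03097, 2017.

[4] A. Vangasse, T. Cruz, T. Soares, A. Cid, V. Gonçalves, G. Freitas and L. Pimenta. Nested field-of-view barriers for teleoperated multi-robot relay chains. arXiv:2611.05074, 2026.

[5] S. L. Herbert, M. Chen, S. Han, S. Bansal, J. F. Fisac and C. J. Tomlin. FaSTrack: a modular framework for fast and guaranteed safe motion planning. In *Proc. IEEE Conf. Decision and Control*, 2017.

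[6] M. Schulze Darup, R. M. Schaich and M. Cannon. How scaling of the disturbance set affects robust positively invariant sets for linear systems. arXiv:1606.01005, 2016.

[7] E. Cockayne. Plane pursuit with curvature constraints. *SIAM J. Appl. Math.*, 15(6), 1967.

[8] V. S. Patsko and A. A. Fedotov. Attainability set at instant for one-side turning Dubins car. *IFAC-PapersOnLine*, 51(32), 2018.

[9] L. S. Pontryagin. Linear differential games I. *Soviet Math. Doklady*, 8, 1967.

[10] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 2nd edition, 2014.

[11] N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[12] P.-L. Lions, G. Papanicolaou and S. R. S. Varadhan. Homogenization of Hamilton–Jacobi equations. Manuscript, 1987.

[13] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
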